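\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{float}
\usepackage{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{htb}{alg}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\tot}{sum}
\DeclareMathOperator{\odd}{odd}

\title{Scheduling unit time arc shutdowns in series-parallel networks with small capacities: a min-max formula and a dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given arcs of a network with integer capacities must each be closed in one of $T$ periods, chosen freely, and the total flow from the source to the sink is to be maximized. Boland, Kalinowski, Kapoor and Kaur solved this problem in polynomial time when all capacities are equal, and in time exponential in $T$ on two-terminal series-parallel networks with bounded capacities. We ask for which sets of capacities the exponential dependence on $T$ is necessary. If the network is series-parallel and every arc to be closed has capacity at most~2, we prove a min-max formula of Tutte--Berge type and compute the optimal value with a number of arithmetic operations that is linear in the size of the network and independent of $T$. This covers the capacity sets $\{c,2c\}$. For every set of positive capacities that is not contained in such a set, the problem is NP-hard on series-parallel networks when $T$ is part of the input. With capacities 1 and~2 it is NP-hard on planar acyclic networks of treewidth at most three.
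\end{abstract}

\section*{Introduction}

When links of a transport network are closed for maintenance, the amount of flow that is lost depends on which closures coincide. Links often come in a few standard sizes, such as single and double track, and one may hope that this makes a best schedule easy to find. However, two sizes already bring in an effect that does not occur with one. Consider a network with nodes $s$, $v$ and $t$. There are three arcs of capacity 2 from $s$ to $v$, each to be closed in one of two periods, and there are two arcs of capacities 1 and 2 from $v$ to $t$, which stay open. Over the two periods each of the two cuts can carry 6 units. To achieve this we would need a flow of 3 in both periods, with all open arcs into $v$ full, and these arcs have even capacity. The best schedule closes one arc in the first period and two in the second, and carries 5 units. We shall see that on series-parallel networks with capacities 1 and 2, cuts and parity conflicts of this kind are the only obstructions.

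We use the model of Boland, Kalinowski, Kapoor and Kaur~\cite{BKKK}. An instance consists of a network $N=(V,A,s,t,u)$ with $m$ arcs, possibly parallel, and nonnegative integer capacities $u_a$, a set $J\subseteq A$ of \emph{job arcs}, and a number $T$ of periods. A \emph{schedule} is a map $\sigma:J\to[T]=\{1,\ldots,T\}$. Its \emph{throughput} $z^\sigma_i$ in period $i$ is the maximum value of an $s$-$t$ flow that avoids all arcs $a$ with $\sigma(a)=i$. The problem is to find
\begin{equation}\label{eq:problem}
z^*=\max_{\sigma:J\to[T]}\ \sum_{i=1}^T z^\sigma_i
\end{equation}
and a schedule that attains this value. The number $T$ is part of the input. We write $F$ for the maximum flow value with all arcs open, and $u(S)$ for the total capacity of an arc set $S$. A \emph{cut} is the set $\delta^+(X)$ of arcs leaving a node set $X$ with $s\in X$ and $t\notin X$. The parallel composition $N_1\oplus_P N_2$ of two networks merges their sources and merges their sinks, and the series composition $N_1\oplus_S N_2$ merges the sink of $N_1$ with the source of $N_2$. A network is \emph{series-parallel} if it can be built from single arcs by these two operations.

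Maintenance scheduling with a maximum flow objective was introduced by Boland, Kalinowski, Waterer and Zheng~\cite{BKWZ}, and the work closest to ours is the study of problem~\eqref{eq:problem} in~\cite{BKKK}. That paper proves the \emph{cut bound}
\begin{equation}\label{eq:cutbound}
z^*\leqslant Tu(S)-u(S\cap J)\qquad\text{for every cut }S.
\end{equation}
It shows that the best such bound is attained, and that the problem is polynomial, if all capacities are equal. For series-parallel networks with capacities at most $B$ it gives a dynamic program with run-time $O(m^{2T-1}B^{2T-2})$ for fixed $T$. Boland, Kalinowski and Kaur~\cite{BKK} turned this program into approximation schemes. They also report that the coal network behind the model is series-parallel, with many arcs of the same capacity. The known hardness proofs for~\eqref{eq:problem} on series-parallel networks encode the numbers of a partition problem as capacities, so they say nothing about a fixed set of capacities. Hardness with unit capacities is known only for richer models, which limit the number of jobs per period~\cite{BKK} or have time windows~\cite{Abed}. For general digraphs, Bang-Jensen and Bessy~\cite{BJB} showed that the related problem of finding two arc-disjoint flows is NP-complete with capacities 1 and~2. We know of no earlier result that decides the complexity of~\eqref{eq:problem} on series-parallel networks for any fixed finite set of two or more positive capacities.

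Our contribution is to decide it for all of them. For series-parallel networks in which every job arc has capacity at most 2, and the other arcs have arbitrary integer capacities, we show that (i) $z^*$ equals the minimum of a bound that refines~\eqref{eq:cutbound} by parity terms, and (ii) $z^*$ can be computed with $O(m)$ and an optimal schedule with $O(m\min\{m,T\})$ arithmetic operations. Here three numbers per subnetwork take the place of the exponentially long lists of vectors in~\cite{BKKK}. We then show that neither assumption can be dropped. The problem is NP-hard (iii) on series-parallel networks with any two fixed positive capacities $b<c$ such that $c\neq2b$, even if $b$ divides $c$, and (iv) with capacities 1 and 2 once the Wheatstone bridge is admitted as a building block. In cases (iii) and (iv) the Exponential Time Hypothesis excludes a run-time of $m^{o(T)}$. The shape of the formula in (i) is borrowed from the Tutte--Berge formula and from Mader's theorem on edge-disjoint paths (see~\cite{Schrijver}). The threshold between 2 and 3 resembles the one for general factors of graphs, which are tractable when the allowed degrees have no gaps longer than one~\cite{Cornuejols}. Our proofs do not use these results.

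Section~\ref{sec:bound} gives the refined bound, which holds for all networks, and Section~\ref{sec:two} contains the formula and the algorithm. Sections~\ref{sec:other} and~\ref{sec:bridge} prove (iii) and (iv), respectively. Some open questions are collected in Section~\ref{sec:future}.

\section{A parity bound for general networks}\label{sec:bound}

For node sets $X$ and $Y$ let $A(X,Y)$ be the set of arcs from $X$ to $Y$. For an arc set $S$ put
\[\nu(S)=\sum_{a\in S\cap J}\lfloor u_a/2\rfloor.\]
If all job arcs have capacity at most 2, then $\nu(S)$ counts the job arcs of capacity 2 in $S$.

A \emph{barrier} $(P,Q,\mathcal K)$ consists of disjoint node sets $P\ni s$ and $Q\ni t$ and a partition $\mathcal K$ of $V\setminus(P\cup Q)$ such that no arc joins two different classes of $\mathcal K$. Put $S_0=A(P,Q)$, and $S_K=A(P,K)\cup A(K,Q)$ for $K\in\mathcal K$. The \emph{value} of the barrier is
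\[U(P,Q,\mathcal K)=Tu(S_0)-u(S_0\cap J)+\sum_{K\in\mathcal K}\left(T\left\lfloor\frac{u(S_K)}2\right\rfloor-\nu(S_K)\right).\]
For $\mathcal K=\varnothing$ this is the cut bound. In the introductory example the barrier with the single class $\{v\}$ has value $2\lfloor9/2\rfloor-3=5$.

\begin{lemma}\label{lem:bound}
For every instance and every barrier, $z^*\leqslant U(P,Q,\mathcal K)$.
\end{lemma}
\begin{proof}
Fix a schedule $\sigma$, and let $u^i$ be the capacity vector in period $i$, with zeros on the closed arcs. Every $s$-$t$ path has a subpath from $P$ to $Q$ without inner nodes in $P\cup Q$. Either this subpath is an arc of $S_0$, or it meets both $A(P,K)$ and $A(K,Q)$ for some class $K$. So we destroy all $s$-$t$ paths by deleting $S_0$ and, for each $K$, whichever of $A(P,K)$ and $A(K,Q)$ has the smaller capacity in period $i$. Since capacities are integers,
\[z_i^\sigma\leqslant u^i(S_0)+\sum_{K\in\mathcal K}\left\lfloor\frac{u^i(S_K)}2\right\rfloor
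\leqslant u^i(S_0)+\sum_{K\in\mathcal K}\left(\left\lfloor\frac{u(S_K)}2\right\rfloor-\nu\bigl(S_K\cap\sigma^{-1}(i)\bigr)\right).\]
Summing over $i$ gives the claim.
\end{proof}

\section{Series-parallel networks with job arcs of capacity at most two}\label{sec:two}

In this section $N$ is series-parallel and $u_a\leqslant2$ for all $a\in J$. A job on an arc of capacity 0 affects neither throughputs nor barrier values, so we assume $u_a\in\{1,2\}$ for $a\in J$. For an arc set $S$ let
\[h(S)=Tu(S)-2\nu(S).\]
As in~\cite{BKKK} we work along an sp-tree, the binary tree that records the compositions by which $N$ is built. Such a tree can be found in linear time~\cite{VTL}. Algorithm~\ref{alg:triple} assigns a triple $(\alpha,\beta,\gamma)$ to each subnetwork in the tree. The entries $\alpha$ and $\beta$ keep track of cuts of even and odd capacity, respectively, and $\gamma$ will turn out to be the optimal value.

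\begin{algorithm}
\caption{The triple $(\alpha,\beta,\gamma)$ of a series-parallel network $N$}\label{alg:triple}
\begin{tabbing}
.....\=.....\=\kill
\textbf{if} $N$ is a single arc $a$ \textbf{then}\\
\>\textbf{if} $u_a$ is even \textbf{then} $(\alpha,\beta)\leftarrow(h(\{a\}),\infty)$ \textbf{else} $(\alpha,\beta)\leftarrow(\infty,h(\{a\}))$\\
\>\textbf{if} $a\in J$ \textbf{then} $\gamma\leftarrow(T-1)u_a$ \textbf{else} $\gamma\leftarrow Tu_a$\\
\textbf{else}\\
\>compute the triples $(\alpha_k,\beta_k,\gamma_k)$ of the children $N_k$, $k=1,2$\\
\>\textbf{if} $N=N_1\oplus_PN_2$ \textbf{then}\\
\>\>$\alpha\leftarrow\min\{\alpha_1+\alpha_2,\,\beta_1+\beta_2\}$,\quad $\beta\leftarrow\min\{\alpha_1+\beta_2,\,\beta_1+\alpha_2\}$\\
\>\>$\gamma\leftarrow\gamma_1+\gamma_2$\\
\>\textbf{if} $N=N_1\oplus_SN_2$ \textbf{then}\\
\>\>$\alpha\leftarrow\min\{\alpha_1,\alpha_2\}$,\quad $\beta\leftarrow\min\{\beta_1,\beta_2\}$\\
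\>\>$\gamma\leftarrow\min\{\gamma_1,\,\gamma_2,\,(\alpha+\beta-T)/2\}$\\
\textbf{return} $(\alpha,\beta,\gamma)$
\end{tabbing}
\end{algorithm}

\begin{lemma}\label{lem:triple}
The triple of $N$ has the following properties.
\begin{enumerate}
\item[(a)] If $\alpha$ is finite then $\alpha=h(S)$ for a cut $S$ of even capacity, so $\alpha$ is even. If $\beta$ is finite then $\beta=h(S)$ for a cut $S$ of odd capacity, so $\beta-T$ is even.
\item[(b)] $\gamma\leqslant\alpha$, $\gamma\leqslant\beta$ and $2\gamma\leqslant\alpha+\beta-T$.
\item[(c)] $\gamma$ is the value of a barrier. In particular it is an integer.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction along the sp-tree. For a single arc all three claims are immediate, with the barrier $(\{s\},\{t\},\varnothing)$. For a composition let $V_k$ be the node set of $N_k$.
\begin{description}
\item[Case 1.] $N=N_1\oplus_PN_2$. The union of a cut of $N_1$ and a cut of $N_2$ is a cut of $N$, which gives (a). The first two inequalities in (b) follow by addition. However the minima are attained, $\alpha+\beta$ equals $\alpha_k+\beta_k+2\alpha_l$ or $\alpha_k+\beta_k+2\beta_l$ with $\{k,l\}=\{1,2\}$, and this is at least $2\gamma_k+T+2\gamma_l=2\gamma+T$. For (c), barriers $(P_k,Q_k,\mathcal K_k)$ of value $\gamma_k$ combine to the barrier $(P_1\cup P_2,Q_1\cup Q_2,\mathcal K_1\cup\mathcal K_2)$ of value $\gamma_1+\gamma_2$.
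\item[Case 2.] $N=N_1\oplus_SN_2$. Every cut of $N_1$ or $N_2$ is a cut of $N$, which gives (a), and (b) is clear from the definition of $\gamma$. If $\gamma=\gamma_1$ we take a barrier of this value in $N_1$ and add $V_2$ to $Q$. If $\gamma=\gamma_2$ we take one in $N_2$ and add $V_1$ to $P$. Otherwise
\[\gamma=(\alpha+\beta-T)/2<\min\{\gamma_1,\gamma_2\},\]
and by (b) for the children, $\alpha$ and $\beta$ do not come from the same child. So there are cuts $S_k=\delta^+(X_k)$ of $N_k$ such that $u(S_1)+u(S_2)$ is odd and $h(S_1)+h(S_2)=\alpha+\beta$. Put $P=X_1$ and $Q=V_2\setminus X_2$, and let the remaining nodes form a single class $K$. The common node of $N_1$ and $N_2$ lies in $K$. Hence $S_0=\varnothing$ and $S_K=S_1\cup S_2$, and the barrier has value
\[T\,\frac{u(S_1)+u(S_2)-1}2-\nu(S_1)-\nu(S_2)=\frac{\alpha+\beta-T}2=\gamma.\qedhere\]
\end{description}
\end{proof}

Call a vector $z\in\mathbb Z^T$ \emph{attainable} if there is a schedule $\sigma$ with $z_i\leqslant z_i^\sigma$ for all $i$. It is convenient to allow negative entries here. Let $\tot(z)$ be the sum of the entries of $z$, and let $\odd(z)$ be the number of odd entries. We say that $z$ \emph{fits} $N$ if
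\begin{equation}\label{eq:fit}
\tot(z)\leqslant\gamma,\qquad\tot(z)+\odd(z)\leqslant\alpha,\qquad\tot(z)+T-\odd(z)\leqslant\beta,
\end{equation}
and that $z$ is \emph{flat} if any two of its entries differ by at most 2. Our aim is to show that a flat vector is attainable if and only if it fits. The main step is to split a vector at a parallel composition.

\begin{lemma}\label{lem:split}
Let $z$ be a flat vector that fits $N_1\oplus_PN_2$. Then $z=x+y$ for flat integer vectors $x$ and $y$ that fit $N_1$ and $N_2$, respectively. Given the triples, $x$ and $y$ can be found with $O(T)$ operations.
\end{lemma}
\begin{proof}
We first choose the sums and the numbers of odd entries of $x$ and $y$, then construct vectors with these parameters, and finally make them flat. All congruences are modulo 2.

Put $r=\odd(z)$, $g_1=\gamma_1$ and $g_2=\tot(z)-\gamma_1$. Then $g_2\leqslant\gamma_2$ and $r\equiv g_1+g_2$. For $k=1,2$ let
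\[p_k=g_k+T-\beta_k,\qquad q_k=\alpha_k-g_k.\]
A vector with sum $g_k$ fits $N_k$ if and only if its number of odd entries lies between $p_k$ and $q_k$. By Lemma~\ref{lem:triple}, each of $p_k$ and $q_k$ is infinite or congruent to $g_k$, and
\begin{equation}\label{eq:own}
p_k\leqslant T,\qquad q_k\geqslant0,\qquad p_k\leqslant q_k.
\end{equation}
The last two inequalities in~\eqref{eq:fit} for $z$ and $N_1\oplus_PN_2$ say that
\begin{equation}\label{eq:mixed}
r\leqslant q_1+q_2,\qquad p_1+p_2\leqslant2T-r,\qquad p_1-q_2\leqslant r,\qquad p_2-q_1\leqslant r.
\end{equation}
We claim that there is an integer $r_1\equiv g_1$ with
\begin{equation}\label{eq:interval}
\max\{0,\ p_1,\ r-q_2,\ p_2-r\}\leqslant r_1\leqslant\min\{T,\ q_1,\ r+q_2,\ 2T-r-p_2\}.
\end{equation}
Of the sixteen comparisons between a term on the left and a term on the right, the four that involve both indices are~\eqref{eq:mixed}. The other twelve follow from~\eqref{eq:own} and $0\leqslant r\leqslant T$. So~\eqref{eq:interval} describes a nonempty interval. All its finite terms, except possibly $0$ and $T$, are congruent to $g_1$. Thus either an endpoint is congruent to $g_1$, or the interval is $[0,T]$ and contains both 0 and 1. This proves the claim.

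Let $r_2=\max\{p_2,\lvert r-r_1\rvert\}$. Then $r_2\equiv g_2$, and~\eqref{eq:own} and~\eqref{eq:interval} give
\[p_2\leqslant r_2\leqslant q_2,\qquad\lvert r-r_1\rvert\leqslant r_2\leqslant\min\{r+r_1,\ 2T-r-r_1\}.\]
Consequently $n_1=(r+r_1-r_2)/2$ and $n_0=(r_1+r_2-r)/2$ are integers with $0\leqslant n_1\leqslant r$ and $0\leqslant n_0\leqslant T-r$. Let $R\subseteq[T]$ consist of $n_1$ periods in which $z$ is odd and $n_0$ periods in which $z$ is even. As $\lvert R\rvert=r_1\equiv g_1$, there is an integer vector $x$ with sum $g_1$ that is odd exactly on $R$. The vector $y=z-x$ has sum $g_2$ and $r-n_1+n_0=r_2$ odd entries. So $x$ fits $N_1$ and $y$ fits $N_2$.

Suppose that one of the two vectors is not flat. The argument is the same for both, so say $x_i-x_j\geqslant3$. Since $z$ is flat, $y_j-y_i\geqslant x_i-x_j-2\geqslant1$.
\begin{itemize}
\item If $y_j-y_i\geqslant2$, move two units from $x_i$ to $x_j$ and two units from $y_j$ to $y_i$. No entry changes its parity.
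\item Otherwise $y_j-y_i=1$ and $x_i-x_j=3$. Move one unit from $x_i$ to $x_j$ and one unit from $y_j$ to $y_i$. In each vector, exactly one of the entries $i$ and $j$ is odd before and after the move.
\end{itemize}
Both moves preserve $x+y$, the two sums and the two numbers of odd entries, so the vectors still fit. Both reduce $\sum_l(x_l^2+y_l^2)$ by at least 4. Hence after finitely many moves $x$ and $y$ are flat.

For the run-time, start with $x$ equal to the characteristic vector of $R$ plus twice an integer vector whose entries differ by at most 1. Then the entries of each of $x$ and $y$ lie in an interval of length 5, and no move takes an entry out of this interval. The sum of the squared deviations of the entries from the means $g_1/T$ and $g_2/T$ is $O(T)$ and drops by at least 4 in every move, so there are $O(T)$ moves. Each takes constant time if the periods are kept in buckets according to their values in $x$ and in $y$.
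\end{proof}

\begin{proposition}\label{prop:flat}
Let $N$ be series-parallel with $u_a\leqslant2$ for all $a\in J$. Every attainable vector fits $N$, and every flat vector that fits $N$ is attainable.
\end{proposition}
\begin{proof}
Let $z\leqslant z^\sigma$. Lemmas~\ref{lem:bound} and~\ref{lem:triple}(c) give $\tot(z)\leqslant\gamma$. For a cut $S$ the numbers $b_i=u(S)-2\nu(S\cap\sigma^{-1}(i))$ have the parity of $u(S)$, have sum $h(S)$, and satisfy $z_i\leqslant b_i$. The inequality is strict whenever $z_i$ and $u(S)$ have different parities. Applying this to the cuts in Lemma~\ref{lem:triple}(a) gives the other two inequalities in~\eqref{eq:fit}.

Conversely, let $z$ be a flat vector that fits $N$. We use induction along the sp-tree. Suppose that $N$ is a single arc $a$, and let $\hat z_i$ be the smallest integer that is at least $z_i$ and has the parity of $u_a$. By~\eqref{eq:fit},
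\[\tot(\hat z)\leqslant h(\{a\})\leqslant Tu_a.\]
If $z_i>u_a$ for some $i$ then $\hat z_i\geqslant u_a+2$, while flatness gives $z_j\geqslant u_a-1$ and hence $\hat z_j\geqslant u_a$ for all $j$. This is impossible, so no entry of $z$ exceeds $u_a$, and we are done if $a\notin J$. If $a\in J$ we also need a period $i$ with $z_i\leqslant0$ in which to close the arc. Without such a period we would have $\tot(z)=T>\gamma$ for $u_a=1$, and $\tot(\hat z)=2T>h(\{a\})$ for $u_a=2$.

If $N=N_1\oplus_SN_2$ then $z$ fits both children, so it is attainable in both. The throughput of $N$ in a period is the minimum of the throughputs of the children, and therefore the two schedules together attain $z$. If $N=N_1\oplus_PN_2$ then the vectors $x$ and $y$ from Lemma~\ref{lem:split} are attainable in $N_1$ and $N_2$. Here the throughputs add up, so $z=x+y$ is attainable.
\end{proof}

\begin{proposition}\label{prop:main}
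Let $N$ be series-parallel with $u_a\leqslant2$ for all $a\in J$. Then
\[z^*=\gamma=\min\bigl\{U(P,Q,\mathcal K)\ :\ (P,Q,\mathcal K)\text{ is a barrier}\bigr\},\]
and there is an optimal schedule in which the throughputs of any two periods differ by at most 2. The value $z^*$ can be computed with $O(m)$ arithmetic operations, and an optimal schedule with $O(m\min\{m,T\})$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:triple}(b), the interval
\[\max\{0,\ \gamma+T-\beta\}\leqslant r\leqslant\min\{T,\ \alpha-\gamma\}\]
is nonempty. By Lemma~\ref{lem:triple}(a), it has an endpoint with the parity of $\gamma$ or it equals $[0,T]$. In both cases it contains an integer $r$ with the parity of $\gamma$. Start from a vector with $r$ ones and $T-r$ zeros, and add $2\lfloor(\gamma-r)/(2T)\rfloor$ to every entry. Then add 2 to a smallest entry until the sum is $\gamma$. This takes fewer than $T$ steps and keeps the vector flat. The result $z$ fits $N$, so by Proposition~\ref{prop:flat} there is a schedule $\sigma$ with $z^\sigma\geqslant z$. Hence $z^*\geqslant\gamma$, and the formula follows from Lemmas~\ref{lem:bound} and~\ref{lem:triple}(c). Comparing sums we also get $z^\sigma=z$, so $z^\sigma$ is flat.

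Algorithm~\ref{alg:triple} uses a constant number of operations at each of the $2m-1$ nodes of the sp-tree. To find $\sigma$ we pass $z$ down the tree as in the proof of Proposition~\ref{prop:flat}, with $O(T)$ operations per node. If $T>m$, then every schedule has at least $T-m$ periods without a job, so an optimal schedule for $m$ periods is also optimal for $T$ periods.
\end{proof}

\begin{example}
In the introductory example, with $T=2$, the arcs into $v$ form a subnetwork with triple $(6,\infty,6)$, and the arcs out of $v$ form one with triple $(\infty,6,6)$. Their series composition has the triple $(6,6,5)$. For $k$ parallel copies of this network we get $(6k,6k,5k)$. So $z^*=5k$, as is certified by a barrier with $k$ classes, while the best cut bound is $6k$.
\end{example}

Constant vectors are flat. Hence Proposition~\ref{prop:flat} and Lemma~\ref{lem:triple}(b) also tell us how much flow can be guaranteed in the worst period.

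\begin{corollary}
Let $N$ be series-parallel with $u_a\leqslant2$ for all $a\in J$, and let $d$ be an integer. There is a schedule with throughput at least $d$ in every period if and only if $dT\leqslant\gamma$ and, in addition, $(d+1)T\leqslant\alpha$ if $d$ is odd and $(d+1)T\leqslant\beta$ if $d$ is even.
\end{corollary}

\begin{remark}
One job arc of capacity 3 is enough to break the min-max formula. Put such an arc in series with an arc of capacity 2 without a job, and let $T=2$. Then $z^*=2$, while the three barriers have the values 3, 3 and 4.
\end{remark}

\section{Series-parallel networks with other capacities}\label{sec:other}

We now show that a job arc of capacity at least 3 can be used to imitate job arcs of arbitrarily large capacity. The \emph{loss vector} of a schedule $\sigma$ is $(F-z^\sigma_i)_{i\in[T]}$, and the \emph{total loss} is the sum of its entries. Let $e_i$ be the $i$-th unit vector. For a positive integer $d$, a network with a set of job arcs is called a \emph{$d$-block} if the following holds for every $T$.
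\begin{enumerate}
\item[(B1)] Closing all job arcs in period $i$ gives the loss vector $de_i$.
\item[(B2)] Every schedule has total loss at least $d$, and if equality holds then its loss vector is $de_i$ for some $i$.
\end{enumerate}
A single job arc of capacity $d$ is a $d$-block. The next lemma says that the first three blocks generate all others.

\begin{lemma}\label{lem:blocks}
Let $\lambda$ be a positive integer, and for $d=1,2,3$ let $B_d$ be a $d$-block with maximum flow value $\lambda d$. Then for every $d\geqslant1$ a $d$-block $B_d$ with maximum flow value $\lambda d$ can be built by series and parallel compositions from at most $4d^2$ copies of $B_1$, $B_2$ and $B_3$.
\end{lemma}
\begin{proof}
For $d\geqslant4$ put $p=\lceil d/2\rceil$ and $q=\lfloor d/2\rfloor$. Then $1\leqslant q-1$ and $p+1<d$, and we define recursively
\[B_d=(B_p\oplus_PB_q)\oplus_S(B_{p+1}\oplus_PB_{q-1}).\]
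Both halves have maximum flow value $\lambda d$. So the loss vector of $B_d$ is the componentwise maximum of the loss vectors of the two halves, each of which is the sum of the loss vectors of two blocks. This gives (B1), and it shows that each half, and therefore $B_d$, has total loss at least $d$. If the total loss of $B_d$ equals $d$, then both halves have the same loss vector as $B_d$, and all four blocks have their least possible total loss. By (B2) for these blocks, the loss vector of $B_d$ is
\[pe_i+qe_j=(p+1)e_k+(q-1)e_l\]
for some periods $i,j,k,l$. Entry $k$ of the right-hand side exceeds both $p$ and $q$. Hence $i=j=k$, and the loss vector is $de_k$.

If $n\geqslant1$ and $d\leqslant2^n+2$, then $p+1\leqslant2^{n-1}+2$. By induction on $n\geqslant0$, at most $4^n$ copies are used when $d\leqslant2^n+2$. The least such $n$ satisfies $2^n\leqslant2d$.
\end{proof}

An instance of \textsc{Exact Bin Packing} consists of positive integers $T\geqslant2$, $D$ and $d_1,\ldots,d_n$ with $\sum_jd_j=TD$. The question is whether the items $d_j$ can be divided into $T$ groups with sum $D$ each. This problem contains \textsc{3-Partition}, so it is NP-hard even if the numbers are written in unary~\cite{GJ}.

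\begin{lemma}\label{lem:reduction}
Let the blocks $B_d$ be as in Lemma~\ref{lem:blocks}. Given an instance of \textsc{Exact Bin Packing}, let $W$ be a network without job arcs whose maximum flow value is $(\lambda T-1)D$, and put
\[N=(B_{d_1}\oplus_P\cdots\oplus_PB_{d_n})\oplus_SW.\]
Then $N$ satisfies $z^*=TF$ if and only if the items can be divided as required.
\end{lemma}
\begin{proof}
The parallel composition of the blocks has maximum flow value $\lambda TD$, and $F=\lambda TD-D$. So a schedule has throughput $F$ in a period if and only if the blocks together lose at most $D$ in this period. Given a division of the items, we close all job arcs of $B_{d_j}$ in period $i$ if item $j$ is in group $i$. By (B1) the blocks lose exactly $D$ in each period.

Conversely, suppose that the blocks lose at most $D$ in each period. Their total losses add up to at most $TD=\sum_jd_j$. By (B2), each block $B_{d_j}$ loses exactly $d_j$, all of it in one period, and the blocks lose exactly $D$ in every period. Grouping the items by these periods gives the required division.
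\end{proof}

\begin{proposition}\label{prop:hard}
Fix positive integers $b<c$ with $c\neq2b$. It is NP-hard to decide whether $z^*=TF$ for series-parallel networks with all capacities in $\{b,c\}$, even if all job arcs have capacity $c$.
\end{proposition}
\begin{proof}
Scaling all capacities does not change the answer, so we may assume that $b$ and $c$ are coprime. Then $c\geqslant3$. Every integer $w\geqslant bc$ is a nonnegative integer combination of $b$ and $c$, so there is a bundle $W(w)$ of parallel arcs with capacities in $\{b,c\}$, without jobs, whose total capacity is $w$. Let $\lambda=bc+1$, let $a$ be a job arc of capacity $c$, and put
\[B_d=\bigl(a\oplus_PW(\lambda d-d)\bigr)\oplus_SW(\lambda d)\qquad\text{for }d=1,2,3.\]
Since $c\geqslant d$, this network carries $\lambda d$ units while $a$ is open and $\lambda d-d$ units while $a$ is closed. So it is a $d$-block. We apply Lemmas~\ref{lem:blocks} and~\ref{lem:reduction} with $W=W((\lambda T-1)D)$. The resulting network is series-parallel, has $O(T^2D^2)$ arcs, and can be constructed in time polynomial in the unary size of the packing instance.
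\end{proof}

\section{Networks that are not series-parallel}\label{sec:bridge}

The \emph{Wheatstone bridge} is the digraph with nodes $s,v,w,t$ and arcs $sv$, $sw$, $vw$, $vt$ and $wt$. It allows us to build a 3-block from capacities 1 and 2.

\begin{proposition}\label{prop:bridge}
It is NP-hard to decide whether $z^*=TF$ for planar acyclic networks of treewidth at most 3 with all capacities in $\{1,2\}$.
\end{proposition}
\begin{proof}
Let $B_1$ and $B_2$ be single job arcs of capacities 1 and 2. Let $B_3$ be the bridge with a job on every arc, with capacity 2 on $sv$ and $wt$, and with capacity 1 on the other three arcs. Its maximum flow value is 3, and (B1) is clear. The cuts $\delta^+(\{s\})$, $\delta^+(\{s,v\})$ and $\delta^+(\{s,v,w\})$ have capacity 3 and together contain all arcs. So the total loss is at least 3, and if it equals 3 then in each period a maximum flow fills every open arc. In this case fix a period, and let $\xi_a\in\{0,1\}$ indicate that arc $a$ is open. Flow conservation gives
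\[2\xi_{sv}=\xi_{vw}+\xi_{vt},\qquad\xi_{sw}+\xi_{vw}=2\xi_{wt},\]
so all five indicators are equal. Thus all arcs are closed in the same period, which proves (B2). Now apply Lemmas~\ref{lem:blocks} and~\ref{lem:reduction} with $\lambda=1$ and with a bundle of unit capacity arcs as $W$.

The resulting network is acyclic. For a single arc and for the bridge, the underlying graph together with an extra edge $st$ is planar and has treewidth at most 3. Both compositions preserve this property, because they amount to gluing two such graphs along their extra edges, either to each other or to two sides of a triangle, and then deleting edges.
\end{proof}

\begin{remark}
Any other acyclic building block that is not series-parallel has the same effect on Proposition~\ref{prop:main}. Let $H$ be an acyclic digraph in which every node and arc lies on an $s$-$t$ path. If $H$ is not series-parallel, then it contains a subdivision of the bridge~\cite{Duffin,VTL}. Give the five paths of this subdivision the capacities used above, and put a job on one arc of each. Join $s$ to the first node of the subdivision, and its last node to $t$, by paths of $H$ with capacity 3 and without jobs. As $H$ is acyclic, these two paths are disjoint and meet the subdivision only in these two nodes. With capacity 0 on all remaining arcs, $H$ becomes a 3-block with maximum flow value 3. So the problem with job arcs of capacity at most 2 is NP-hard on the networks composed of single arcs and copies of $H$.
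\end{remark}

Combining Propositions~\ref{prop:main}, \ref{prop:hard} and~\ref{prop:bridge} with the unit capacity result of~\cite{BKKK} we obtain the complete classification.

\begin{corollary}\label{cor:classification}
Let $C$ be a nonempty set of positive integers, and restrict problem~\eqref{eq:problem} to networks with all capacities in $C$.
\begin{enumerate}
\item If $C=\{c\}$, the problem is polynomial on all networks.
\item If $C=\{c,2c\}$, it is polynomial on series-parallel networks and NP-hard on planar acyclic networks of treewidth at most 3.
\item For every other $C$, it is NP-hard on series-parallel networks.
\end{enumerate}
The NP-hard cases are W[1]-hard with parameter $T$, and they cannot be solved in time $m^{o(T)}$ unless the Exponential Time Hypothesis fails.
\end{corollary}
\begin{proof}
The first two statements follow after dividing all capacities by $c$. Any other set $C$ contains numbers $b<c$ with $c\neq2b$: take its minimum as $b$, and as $c$ any element other than $b$ and $2b$. So Proposition~\ref{prop:hard} applies.

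Packing $n$ items into $T$ bins of size $D$ is W[1]-hard with parameter $T$ when the numbers are written in unary~\cite{JKMS}. Under the Exponential Time Hypothesis it cannot be done in time $(nD)^{o(T)}$~\cite{BDW}. Apart from trivial instances, we have $2\leqslant T\leqslant n$ and the total size of the items is at most $TD$. Adding items of size 1 then gives an equivalent instance of \textsc{Exact Bin Packing}. Our reductions turn it into an instance of~\eqref{eq:problem} with $T$ periods and $O(n^2D^2)$ arcs, so both lower bounds carry over.
\end{proof}

In particular, for a finite set $C$ of the third kind, the exponent $2T-1$ in the run-time of the dynamic program from~\cite{BKKK} is optimal up to a constant factor under the Exponential Time Hypothesis.

\section{Future Work}\label{sec:future}

For capacities 1 and 2 our results leave open the networks of treewidth 2 in which $s$ and $t$ are arbitrary nodes. This class contains the Wheatstone bridge, but not the parallel compositions of bridges that our reduction uses. One could also prescribe separate sets of capacities for the arcs with and without a job. Proposition~\ref{prop:main} then gives further tractable cases on series-parallel networks, and we do not know whether it gives all nontrivial ones.

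\end{document}
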